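# The Implicit Bias of Stochastic Mirror Descent with Momentum: A Short Proof with Full-Batch Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The classifier learned from separable data depends on the algorithm that trains it. Anonymous (2026) proved that mini-batch normalized mirror descent (NMD) with any fixed positive momentum converges to the max-margin direction of its mirror potential on multiclass separable data. We give a short, self-contained proof of this theorem. Our key observation is that the momentum is exactly a reweighted gradient at the *next* iterate, with one weight per margin constraint, and that these weights matter only through their logarithms. Jensen's inequality and a telescoping sum then give one deterministic bound for every sequence of batches. The only probabilistic input is the strong law of large numbers. The argument also strengthens the theorem: under both independent sampling and random reshuffling, it yields the rate known for full-batch NMD without momentum.

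## 1 Introduction

Overparameterized models can fit their training data in many ways, and the optimizer decides which fit is returned. This implicit bias is best understood for linear classification on separable data. There, gradient descent aligns with the Euclidean max-margin classifier (Soudry et al., 2018), and mirror descent with a homogeneous potential aligns with the max-margin classifier of the associated norm (Sun et al., 2023).

Anonymous (2026) studied what happens when mirror descent is normalized and run on mini-batches. Without momentum, sampling can change the limiting direction and can even make the loss diverge. Their main result, Theorem 4 of that paper, shows that every fixed momentum parameter $\beta\in(0,1)$ restores max-margin convergence at every batch size.

Its proof approximates the momentum by a reference gradient. It then controls the approximation error, the discretization error, and the frequency of time windows that miss a sample. The argument draws on thirteen auxiliary statements, and in parts of the parameter range its rates are weaker than the full-batch rate. This leaves two questions:

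*Is there a **direct argument** that momentum restores the max-margin direction?*
*Does the **full-batch rate** survive sampling and momentum?*

We answer both affirmatively.

**Contributions.**

1. We bound the Bregman error of NMD with momentum along an arbitrary sequence of batches (Theorem 1). The batches enter only through how long ago each sample was last used.
2. We deduce the main theorem of Anonymous (2026) under its original assumptions, together with their two full-batch theorems (Theorem 2). The complete proof uses four elementary lemmas. The rates have no momentum lag term, and their exponents do not depend on the momentum, the batch size, or the sampling probabilities.
3. We show that the same proof allows the momentum parameter to tend to zero (Proposition 1). This question and sharper rates under independent sampling were both left open in that paper.

## 2 Related Work

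**Mirror geometry and max-margin selection.** Ji et al. (2020) prove directional convergence of gradient descent by comparing each iterate with a slightly longer point on the limiting ray. Sun et al. (2023) carry this comparison over to homogeneous mirror potentials. Yang et al. (2026) use it for full-batch NMD with momentum in binary classification. When normalization follows averaging, as it does here, their bound contains a tracking error. Anonymous (2026) also relies on the ray comparison and gives, to our knowledge, the only previous proof of the mini-batch theorem.

**Stochasticity and momentum in implicit bias.** Zhang et al. (2024) and Fan et al. (2025) analyze full-batch momentum methods by comparing past and present loss derivatives multiplicatively. Li et al. (2026) obtain an approximate margin guarantee for reshuffled steepest descent with sufficiently large momentum.

The closest work is Anonymous (2026). From it we take the representation of gradients by margin atoms, the radial growth estimate, the multiplicative stability of softmax probabilities, and the directional deficit used as a potential. The idea that momentum resembles a reweighted gradient once recent batches cover the data is also theirs. We prove everything that we use. The new step is to bound the exact momentum coefficients at the next iterate, so that no approximation is needed.

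**Perceptron and online-learning arguments.** Comparing the norm of a sum of updates with its correlation with a separator goes back to Novikoff (1962), and to Grove et al. (2001) for non-Euclidean norms. Our telescoping step is the be-the-leader inequality (Kalai & Vempala, 2005). Our use of Jensen's inequality is a form of the duality between log-sum-exp and entropy, which underlies the margin analysis of Ji & Telgarsky (2021).

## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and let $e_l$ be the $l$th standard basis vector. Matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_{\mathrm F}$. If $f$ is differentiable at $W$, its Bregman divergence is $D_f(Z,W):=f(Z)-f(W)-\langle\nabla f(W),Z-W\rangle$.

The letter $C$ denotes a positive constant that may change between occurrences. It may depend on the potential, the data, the initialization, the step sizes, the momentum parameter, and the batch size. It never depends on time or on the sequence of batches.

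**Setup.** The data are $(x_i,y_i)\in\mathbb R^d\times[k]$ for $i\in[n]$, with $k\ge2$. A pair $(i,l)$ always satisfies $i\in[n]$ and $l\in[k]\setminus\{y_i\}$, and its margin atom is $A_{il}:=(e_{y_i}-e_l)x_i^\top$. The cross entropy loss of $W\in\mathbb R^{k\times d}$ is

$$
\mathcal L(W):=\frac1n\sum_{i=1}^n\ell_i(W),\qquad \ell_i(W):=\log\Big(1+\sum_{l\ne y_i}\mathrm e^{-\langle A_{il},W\rangle}\Big).
$$

**Mirror potential and maximum margin.** We use the same potentials as Anonymous (2026).

**Definition 1.** Fix $L\ge2$ and $\epsilon>0$. Let $\Phi:\mathbb R^{k\times d}\to[0,\infty)$ be convex, with $\Phi(\alpha W)=|\alpha|^L\Phi(W)$ for all real $\alpha$. Suppose that $\Phi$ is positive and $C^2$ away from the origin. The mirror potential is

$$
\psi(W):=\frac1L\Big((L\Phi(W))^{2/L}+\epsilon\|W\|_{\mathrm F}^2\Big)^{L/2}.
$$

Set $\|W\|:=\psi(W)^{1/L}$, so that

$$
\|W\|^2=\Phi(W)^{2/L}+\epsilon L^{-2/L}\|W\|_{\mathrm F}^2. \tag{1}
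$$

The function $\Phi^{1/L}$ is a norm, since it is the gauge of the symmetric convex body $\{\Phi\le1\}$. By (1), $\|\cdot\|$ is also a norm, and we denote its dual by $\|\cdot\|_*$. The normalized margin, the maximum margin, and the max-margin direction are

$$
\gamma(W):=\frac{\min_{i,l}\langle A_{il},W\rangle}{\|W\|},\qquad
\widehat\gamma:=\max_{\|W\|=1}\gamma(W),\qquad
\widehat W:=\arg\max_{\|W\|=1}\gamma(W).
$$

**Mirror descent.** At time $t\ge0$, the algorithm receives a batch $\mathcal B_t$ of $s$ indices, possibly with repetitions. Let $\nu_{i,t}$ be the multiplicity of $i$ in $\mathcal B_t$ divided by $s$. Starting from any $W_0$ and from $M_{-1}=0$, NMD with momentum parameter $\beta\in[0,1)$ performs

$$
M_t=\beta M_{t-1}+(1-\beta)\sum_{i=1}^n\nu_{i,t}\nabla\ell_i(W_t),\qquad
\nabla\psi(W_{t+1})=\nabla\psi(W_t)-\eta_t\frac{M_t}{\|M_t\|_*}. \tag{2}
$$

Full gradients correspond to $\mathcal B_t=(1,\dots,n)$.

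**Assumptions.** The first two assumptions are in force throughout. Appendix A checks that they make $\widehat W$ unique and (2) well defined.

**Assumption 1.** *The data are separable, that is, $\widehat\gamma>0$.*

**Assumption 2.** *For some $\eta_0>0$ and $a\in(0,1]$, the step sizes are $\eta_t=\eta_0t^{-a}$ for $t\ge1$.*

We write $S_T:=\sum_{t=0}^{T-1}\eta_t$ and $C_A:=\max_{i,l}\|A_{il}\|_*$. A finite dataset is bounded, so no separate boundedness assumption is needed. The remaining assumptions describe the two sampling schemes.

**Assumption 3** (independent sampling). *All indices in all batches are drawn independently from a distribution $(p_1,\dots,p_n)$ with positive entries.*

**Assumption 4** (random reshuffling). *We have $n=ms$. Each epoch of $m$ consecutive batches is obtained by cutting a new random permutation of $[n]$ into blocks of size $s$.*

## 4 Main Results

We first state a deterministic bound and then specialize it to the sampling schemes. Complete proofs are in Appendices A and B.

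### 4.1 Implicit Bias under Arbitrary Batches

Define the *coverage time*

$$
\tau_t:=\min\{h\ge1:\ \text{every } i\in[n]\text{ occurs in one of }\mathcal B_{t-h+1},\dots,\mathcal B_t\}.
$$

For this definition only, we regard every sample as occurring at time $-1$. Thus $1\le\tau_t\le t+2$, and $\tau_t=t+2$ exactly when some sample has not yet been used.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Run (2) with $\beta\in(0,1)$ and any sequence of batches, or with $\beta=0$ and full gradients. There are constants $C$ and $t_0$, independent of the batches, such that for all $T\ge t_0$,*

$$
D_\psi\Big(\widehat W,\frac{W_T}{\|W_T\|}\Big)\le\frac{C}{S_T}\sum_{t=0}^{T-1}\frac{\eta_t\,\tau_t}{S_{t+1}^{1/(L-1)}}. \tag{3}
$$

**Effect of momentum.** The update direction is a positive multiple of an average $\bar A_t$ of margin atoms. Because momentum forgets only geometrically, each atom has its softmax weight at $W_{t+1}$ up to a factor $\mathrm e^{O(\tau_t)}$. Softmax weights decay exponentially in the margin, so such a factor costs only $O(\tau_t)$ in the average margin:

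$$
\langle\bar A_t,W_{t+1}\rangle\le\widehat\gamma\|W_{t+1}\|+C\tau_t .
$$

On the other hand, $\langle\bar A_t,\widehat W\rangle\ge\widehat\gamma$. Each update therefore correlates with $\widehat W$ at least as well as with $W_{t+1}/\|W_{t+1}\|$, up to $O(\tau_t/\|W_{t+1}\|)$. Summing this comparison gives (3).

### 4.2 Implicit Bias under Sampling

Each of the standard schemes has coverage times that are bounded on average. This is all that (3) requires.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Run (2) from any $W_0$ in one of the following settings:*

*(i) independent sampling, with any batch size and any $\beta\in(0,1)$;*

*(ii) random reshuffling, with any batch size dividing $n$ and any $\beta\in(0,1)$;*

*(iii) full gradients, with any $\beta\in[0,1)$.*

*Then*

$$
D_\psi\big(\widehat W,W_T/\|W_T\|\big)=O(\rho(T)),\qquad
\widehat\gamma-\gamma(W_T)=O\big(\sqrt{\rho(T)}\big), \tag{4}
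$$

*where*

$$
\rho(T):=\begin{cases}
(\log T)/T^{1-a}, & L=2,\ a<1,\\
(\log\log T)/\log T, & L=2,\ a=1,\\
T^{-(1-a)/(L-1)}, & L>2,\ a<1,\\
(\log T)^{-1/(L-1)}, & L>2,\ a=1.
\end{cases}
$$

*Moreover, $\|W_T\|\to\infty$, $W_T/\|W_T\|\to\widehat W$, and $\mathcal L(W_T)\to0$. In (i), the conclusions hold almost surely. In (ii), they hold for every sequence of permutations, with constants independent of that sequence.*

**Comparison with the earlier rates.** Theorem 2 contains Theorems 1, 3, and 4 of Anonymous (2026). In each of them the margin bound is the square root of the Bregman bound, so it suffices to compare the latter.

- For independent sampling with $a<1$, their Theorem 4(i) gives $O(T^{-\kappa})$ whenever
$$
0<\kappa<\min\Big\{\frac{1-a}{L-1},\ \frac{\chi}{\chi+\log(1/\beta)}\min\Big\{\frac{L-2+a}{L-1},\,1-a\Big\}\Big\},
$$
where $\chi=-s\log(1-\min_ip_i)$. For $a=1$, it gives $O((\log T)^{-\kappa})$ whenever $0<\kappa<\min\{1/(L-1),\chi/(\chi+\log(1/\beta))\}$. In both cases, (4) gives the same bound for every $\kappa$ below the first entry of the minimum, so the second restriction disappears.
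- For reshuffling and for full gradients with momentum, their Theorems 4(ii) and 3 give a rate of order $\rho(T)+T^{-(L-2+a)/(L-1)}$. Equation (4) removes the second term.
- Their Theorem 1 is case (iii) with $\beta=0$.

Their counterexamples for mini-batches without momentum are separate results, which we neither use nor reprove.

**Comparison with the earlier proof.** Three changes shorten the argument.

First, we evaluate each update at $W_{t+1}$. The telescoping inequality then has no second-order remainder. This removes the conjugate potential, its Hessian estimates, and the integral bounds for the finite-step error.

Second, Jensen's inequality needs only crude upper and lower bounds on the momentum coefficients. This removes the ray comparison, the frozen reference gradient, and the error between that reference and the true momentum, which was the source of the lag term.

Third, our bound is linear in the coverage time. The earlier bound pays a factor of order $\beta^{-K}$ for a window of length $K$, which must be balanced against the probability that the window misses a sample. A linear cost can simply be averaged. This removes the choice of windows, the concentration inequality, the Borel–Cantelli arguments, and the separate dyadic analysis for $a=1$.

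The proof also shows that very little momentum is needed.

**Proposition 1.** *In setting (i) or (ii) of Theorem 2, replace $\beta$ in (2) by a nonincreasing sequence $\beta_t\in(0,1)$ with $\log(1/\beta_t)=o\big(S_t^{1/(L-1)}\big)$. Then $W_T/\|W_T\|\to\widehat W$ and $\mathcal L(W_T)\to0$, almost surely in (i) and for every sequence of permutations in (ii).*

For $a<1$, this allows $\beta_t=(t+2)^{-c}$ with any $c>0$.

## 5 Conclusion

We gave a short proof that momentum restores the max-margin bias of mini-batch NMD. One deterministic inequality covers independent sampling, reshuffling, and full gradients, and it gives the same rate for all three. We have not optimized the constants and do not claim that this rate is optimal. Matching lower bounds, and the fastest decay of $\beta_t$ that preserves the limit, remain to be determined.

## AI Use Statement

The proofs and text of this paper were produced by an AI model.

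# Appendix

## A Technical Foundations

### A.1 Loss and Mirror Geometry

**Softmax weights.** Differentiating $\ell_i$ gives

$$
-\nabla\ell_i(W)=\sum_{l\ne y_i}\sigma_{il}(W)A_{il},\qquad
\sigma_{il}(W):=\exp\big(-\langle A_{il},W\rangle-\ell_i(W)\big).
$$

Since $\sum_{l\ne y_i}\sigma_{il}<1$, the function $\ell_i$ is $C_A$-Lipschitz in $\|\cdot\|$. Hence $\log\sigma_{il}$ is $2C_A$-Lipschitz. We also have

$$
\sigma_{il}(W)\le\mathrm e^{-\langle A_{il},W\rangle},\qquad
\sum_{i,l}\sigma_{il}(W)\ge\tfrac12\mathrm e^{-\widehat\gamma\|W\|}. \tag{A.1}
$$

The first bound holds because $\ell_i\ge0$. For the second, the definition of $\widehat\gamma$ provides a sample $i$ with $z:=\sum_{l\ne y_i}\mathrm e^{-\langle A_{il},W\rangle}\ge\mathrm e^{-\widehat\gamma\|W\|}$. For this sample, $\sum_{l\ne y_i}\sigma_{il}(W)=z/(1+z)\ge\frac12\min\{z,1\}$.

**Lemma A.1.** *There is $\mu>0$ such that, for all $W\ne0$ and all $Z$,*

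$$
\|\nabla\psi(W)\|_*=\Big\langle\nabla\psi(W),\frac{W}{\|W\|}\Big\rangle=L\|W\|^{L-1}, \tag{A.2}
$$

$$
D_\psi(Z,W)\ge\mu\|W\|^{L-2}\|Z-W\|^2. \tag{A.3}
$$

*Proof.* The gradient of $\|\cdot\|$ at $W$ has dual norm at most one by the triangle inequality. Its inner product with $W/\|W\|$ equals one by homogeneity. Since $\psi=\|\cdot\|^L$, this proves (A.2).

Let $Q:=\|\cdot\|^2$. By (1) and the convexity of the squared norm $\Phi^{2/L}$, we have $D_Q(Z,W)\ge\epsilon L^{-2/L}\|Z-W\|_{\mathrm F}^2$. Convexity of $z\mapsto z^{L/2}$ gives

$$
\psi(Z)-\psi(W)\ge\tfrac L2\|W\|^{L-2}\big(Q(Z)-Q(W)\big).
$$

Since $\nabla\psi(W)=\frac L2\|W\|^{L-2}\nabla Q(W)$, it follows that $D_\psi(Z,W)\ge\frac L2\|W\|^{L-2}D_Q(Z,W)$. Equivalence of norms gives (A.3). □

At the origin, $\nabla\psi(0)=0$ and $D_\psi(Z,0)=\psi(Z)$. Together with (A.3), this shows that $\psi$ is strictly convex. It also grows superlinearly, so $\psi-\langle\Theta,\cdot\rangle$ has exactly one critical point for each $\Theta$. Thus $\nabla\psi$ is a bijection. The direction $\widehat W$ is unique, because the midpoint of two distinct maximizers would have norm less than one and hence a larger normalized margin.

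### A.2 Radial Growth and Mirror Steps

Write $\Theta_t:=\nabla\psi(W_t)$ and $r_t:=\|W_t\|$. Unrolling (2) gives

$$
-M_t=\sum_{i,l}c_{il,t}A_{il},\qquad
c_{il,t}:=\sum_{u=0}^t(1-\beta)\beta^{t-u}\,\nu_{i,u}\,\sigma_{il}(W_u)\ge0, \tag{A.4}
$$

with the convention $0^0=1$. The total mass $H_t:=\sum_{i,l}c_{il,t}$ is positive, so $\bar A_t:=-M_t/H_t$ is a convex combination of atoms. Therefore

$$
\widehat\gamma\le\langle\bar A_t,\widehat W\rangle\le\|\bar A_t\|_*\le C_A,\qquad
\Theta_{t+1}=\Theta_t+\eta_t\frac{\bar A_t}{\|\bar A_t\|_*}. \tag{A.5}
$$

In particular, $M_t\ne0$ and the iteration is well defined.

**Lemma A.2.** *There is $t_0\ge1$, independent of the batches, such that $r_t^{L-1}\ge\max\{1,S_t/C\}$ for all $t\ge t_0$. Moreover, $\|W_{t+1}-W_t\|\le C\eta_t$ for all $t\ge0$.*

*Proof.* By (A.2) and (A.5),

$$
\frac{\widehat\gamma}{C_A}S_t-\|\Theta_0\|_*\le\langle\Theta_t,\widehat W\rangle\le\|\Theta_t\|_*=Lr_t^{L-1}\le\|\Theta_0\|_*+S_t. \tag{A.6}
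$$

Since $S_t\to\infty$, the first claim follows. For $t\ge t_0$, we have $r_t\ge1$, so (A.3) yields

$$
\begin{aligned}
\mu\|W_{t+1}-W_t\|^2&\le D_\psi(W_{t+1},W_t)+D_\psi(W_t,W_{t+1})\\
&=\langle\Theta_{t+1}-\Theta_t,W_{t+1}-W_t\rangle\le\eta_t\|W_{t+1}-W_t\|.
\end{aligned}
$$

This proves the second claim for $t\ge t_0$. By (A.6), the iterates $W_0,\dots,W_{t_0}$ are bounded uniformly over the batches, so enlarging $C$ covers the earlier steps. □

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

**Lemma B.1.** *In the setting of Theorem 1, for all $t\ge0$,*

$$
\langle\bar A_t,W_{t+1}\rangle\le\widehat\gamma\,r_{t+1}+C\tau_t .
$$

*Proof.* If $\tau_t=t+2$, the step bound in Lemma A.2 gives $\langle\bar A_t,W_{t+1}\rangle\le C_Ar_{t+1}\le C(t+2)$, as required. We may therefore assume that every sample has been used by time $t$.

Set $\theta:=(1+\beta)/2\in(\beta,1)$. By Lemma A.2 and the Lipschitz bound on $\log\sigma_{il}$, step $v$ changes $\log\sigma_{il}$ by at most $C\eta_v$. Since $\eta_v\to0$, this bound is below $\log(1/\theta)$ after a fixed number of steps. Hence

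$$
C^{-1}\theta^{t-u}\le\frac{\sigma_{il}(W_u)}{\sigma_{il}(W_{t+1})}\le C\theta^{-(t-u)}\qquad(0\le u\le t).
$$

We insert these bounds into (A.4). For an upper bound, we use $\nu_{i,u}\le1$ and sum the geometric series with ratio $\beta/\theta<1$. For a lower bound, we keep only the latest time $u\le t$ at which $i$ was used. It satisfies $t-u\le\tau_t-1$ and $\nu_{i,u}\ge1/s$. This gives

$$
C^{-1}(\beta\theta)^{\tau_t-1}\le\frac{c_{il,t}}{\sigma_{il}(W_{t+1})}\le C. \tag{B.1}
$$

The left side is at least $\mathrm e^{-C\tau_t}$. This also holds for $\beta=0$ with full gradients, where $\tau_t=1$. Combining (B.1) with (A.1), we obtain

$$
c_{il,t}\,\mathrm e^{\langle A_{il},W_{t+1}\rangle}\le C,\qquad
H_t\ge\tfrac12\,\mathrm e^{-\widehat\gamma r_{t+1}-C\tau_t}.
$$

Jensen's inequality now gives

$$
\mathrm e^{\langle\bar A_t,W_{t+1}\rangle}
\le\sum_{i,l}\frac{c_{il,t}}{H_t}\,\mathrm e^{\langle A_{il},W_{t+1}\rangle}
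\le 2Cn(k-1)\,\mathrm e^{\widehat\gamma r_{t+1}+C\tau_t}.
$$

Taking logarithms and using $\tau_t\ge1$ completes the proof. □

*Proof of Theorem 1.* For $t\ge t_0$, let $V_t:=W_t/r_t$ and

$$
E_t:=\langle\Theta_t,V_t-\widehat W\rangle=r_t^{L-1}D_\psi(\widehat W,V_t).
$$

The equality holds because $\psi(\widehat W)=\psi(V_t)=1$ and $\Theta_t=r_t^{L-1}\nabla\psi(V_t)$.

By (A.2), we have $\langle\Theta_t,V_{t+1}\rangle\le\|\Theta_t\|_*=\langle\Theta_t,V_t\rangle$. Consequently,

$$
E_{t+1}-E_t\le\langle\Theta_{t+1}-\Theta_t,V_{t+1}-\widehat W\rangle
=\frac{\eta_t}{\|\bar A_t\|_*}\langle\bar A_t,V_{t+1}-\widehat W\rangle
\le\frac{C\eta_t\tau_t}{\widehat\gamma\,r_{t+1}},
$$

where the last step uses Lemma B.1 and (A.5). Summing from $t_0$ and applying Lemma A.2 on both sides gives

$$
\frac{S_T}{C}\,D_\psi(\widehat W,V_T)\le E_T\le E_{t_0}+C\sum_{t=t_0}^{T-1}\frac{\eta_t\tau_t}{S_{t+1}^{1/(L-1)}}.
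$$

By (A.6), $E_{t_0}\le2\|\Theta_{t_0}\|_*\le C$. This constant is absorbed by the term $t=0$ of the sum in (3). □

### B.2 Proof of Theorem 2

**Lemma B.2.** *In each setting of Theorem 2, there is $K$ such that, for every nonnegative nonincreasing sequence $(b_t)$ and every $T\ge1$,*

$$
\sum_{t=0}^{T-1}b_t\tau_t\le K\sum_{t=0}^{T-1}b_t. \tag{B.2}
$$

*One can take $K=1$ for full gradients and $K=2m$ for reshuffling. Under independent sampling, $K$ is random and almost surely finite.*

*Proof.* Full gradients have $\tau_t=1$. Under reshuffling, any $2m$ consecutive batches contain a complete epoch. Together with $\tau_t\le t+2$, this gives $\tau_t\le2m$ for all $t$.

Under independent sampling, let $-1=u_{i,0}<u_{i,1}<\cdots$ be the times at which sample $i$ occurs. For fixed $i$, the gaps $G_{i,j}:=u_{i,j}-u_{i,j-1}$ are i.i.d. geometric variables with success probability $1-(1-p_i)^s>0$. In particular, they have finite second moments.

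At each of the $G_{i,j}$ times $t\in[u_{i,j-1},u_{i,j})$, put $\tau_{i,t}:=t+1-u_{i,j-1}\le G_{i,j}$. Since $\tau_t=\max_i\tau_{i,t}$ and $u_{i,T+1}\ge T$, we have

$$
\sum_{t=0}^{T-1}\tau_t\le\sum_{i=1}^n\sum_{j=1}^{T+1}G_{i,j}^2 .
$$

By the strong law of large numbers, $K:=\sup_{T\ge1}T^{-1}\sum_{t=0}^{T-1}\tau_t$ is almost surely finite. The partial sums $P_t:=\sum_{u=0}^t(\tau_u-K)$ are nonpositive, so summation by parts gives

$$
\sum_{t=0}^{T-1}b_t(\tau_t-K)=b_{T-1}P_{T-1}+\sum_{t=0}^{T-2}(b_t-b_{t+1})P_t\le0. \qquad\square
$$

*Proof of Theorem 2.* The sequence $b_t:=\eta_tS_{t+1}^{-1/(L-1)}$ is nonincreasing, and $b_t\le\int_{S_t}^{S_{t+1}}x^{-1/(L-1)}\,\mathrm dx$ for $t\ge1$. By (3) and (B.2),

$$
D_\psi(\widehat W,V_T)\le\frac{CK}{S_T}\Big(b_0+\int_{S_1}^{S_T}x^{-1/(L-1)}\,\mathrm dx\Big)
=\begin{cases}O\big((\log S_T)/S_T\big),&L=2,\\[2pt] O\big(S_T^{-1/(L-1)}\big),&L>2.\end{cases}
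$$

The sum $S_T$ has order $T^{1-a}$ for $a<1$ and order $\log T$ for $a=1$. This proves the first bound in (4).

Next, (A.3) gives

$$
0\le\widehat\gamma-\gamma(W_T)\le C_A\|\widehat W-V_T\|\le C_A\sqrt{D_\psi(\widehat W,V_T)/\mu}. \tag{B.3}
$$

This proves the second bound in (4) and shows that $V_T\to\widehat W$. Finally, $r_T\to\infty$ by Lemma A.2 and $\gamma(W_T)\to\widehat\gamma>0$, so

$$
\mathcal L(W_T)\le(k-1)\,\mathrm e^{-r_T\gamma(W_T)}\longrightarrow0. \tag{B.4}
$$

□

### B.3 Proof of Proposition 1

With varying momentum, the factor $(1-\beta)\beta^{t-u}$ in (A.4) becomes $w_{u,t}:=(1-\beta_u)\prod_{v=u+1}^t\beta_v$. Monotonicity gives

$$
(1-\beta_0)\beta_t^{t-u}\le w_{u,t}\le\beta_0^{t-u}.
$$

Equation (A.5) and Lemma A.2 are unchanged, since they use only that the coefficients are nonnegative with positive sum.

In the proof of Lemma B.1, take $\theta=(1+\beta_0)/2$. The upper bound in (B.1) still holds. The lower bound becomes $C^{-1}(\beta_t\theta)^{\tau_t-1}\ge\mathrm e^{-C\lambda_t\tau_t}$, where $\lambda_t:=1+\log(1/\beta_t)$. Hence Lemma B.1 and Theorem 1 hold with $\lambda_t\tau_t$ in place of $\tau_t$.

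Fix $\delta>0$. By hypothesis, $\lambda_tS_{t+1}^{-1/(L-1)}\le\delta$ for all large $t$. Applying (B.2) with $b_t=\eta_t$, we obtain

$$
\limsup_{T\to\infty}D_\psi(\widehat W,V_T)\le\limsup_{T\to\infty}\frac{C\delta}{S_T}\sum_{t=0}^{T-1}\eta_t\tau_t\le CK\delta .
$$

Since $\delta$ is arbitrary, the Bregman error tends to zero. The two conclusions follow from (B.3) and (B.4). □
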